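# Minimax rates for functional multi-index ensembles with arbitrarily many terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we study regression on a random curve when the regression function is a sum of $T$ multi-index terms whose weights have bounded total size. The terms are decision trees or Hölder functions of a fixed number of projections. The projection directions lie in a Sobolev-type ellipsoid and give indices with variance bounded below. For Gaussian curves and errors, we find the minimax squared prediction error up to constants, uniformly in $1\le T\le\infty$, except at one threshold of smoothness. Below the threshold, infinitely many terms are no harder to estimate than one. Above it, the risk grows sublinearly in $T$ and levels off at $n^{-1/2}(\log n)^{-\gamma}$, with an explicit $\gamma>0$. A boosting algorithm with known smoothness and an exhaustive search for base learners attains these rates for $T=\infty$. At the threshold our bounds differ by a factor $\log n$, which we remove for trees with one split.

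## 1 Introduction

In scalar-on-function regression one predicts a real response $Y$ from a random curve $X$ by estimating $F(X)=E(Y\mid X)$. The attainable accuracy depends strongly on the structure assumed for $F$. Linear models can be estimated at polynomial rates (Hall and Horowitz, 2007). Under smoothness alone, optimal rates are typically logarithmic (Mas, 2012; Meister, 2016), and Liu (2026) found their exact order for Lipschitz functionals.

Index models, in which $F$ depends on a few projections $\langle X,\beta\rangle$, lie between these extremes. Chen et al. (2011) proved a polynomial rate for one index and indicated an extension to finitely many, leaving optimality aside. Chen et al. (2023) obtained optimal rates for estimating the span of the directions. Polynomial rates are also known for holomorphic functionals (Hoang et al., 2026) and for functionals with decaying interactions between scores (Jiao and McKeague, 2026).

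Other methods gain flexibility by adding many index terms. Functional projection pursuit (Ferraty et al., 2013) uses one index per term. The TFBoost algorithm of Ju and Salibián-Barrera (2024) fits
$$F(X)=\sum_{t=1}^T a_t\,g_t\big(\langle X,\beta_{t,1}\rangle,\dots,\langle X,\beta_{t,K}\rangle\big),\tag{1}$$
where the $g_t$ are decision trees and $T$ is often comparable to the sample size. These authors proved identifiability of a single tree and discussed convergence of the loss along the iterations, but gave no statistical rate. Each term brings new infinite-dimensional parameters, so results for fixed $T$ do not say how well such an ensemble can be estimated.

More is known for vector predictors. Barron et al. (2008) bounded the risk of greedy estimators, Siegel and Xu (2024) found the entropy of convex hulls of ridge functions, and Ki and Guntuboyina (2026) studied axis-parallel tree ensembles. Klusowski and Barron (2017) obtained lower bounds from nearly orthogonal ridge functions, an idea that we also use.

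There is also a general theory of convex hulls. Suppose that the individual terms have metric entropy of order $\varepsilon^{-p}$. The results of Carl et al. (1999) and Gao (2001) then lead to the risk bounds $n^{-2/(2+p)}$, $n^{-1/2}\log n$ and $n^{-1/2}(\log n)^{1/2-1/p}$ for $p>2$, $p=2$ and $p<2$, respectively. These describe the worst class with a given entropy, and need not be sharp for (1).

Here we determine the minimax rate of (1) for Gaussian curves, bounded $\sum|a_t|$ and directions in an ellipsoid, for every $T$ and every $p\ne2$. The main case is $p<2$, where we find both the exact cost of additional terms and the point at which this cost stops growing. The limiting rate is faster than the general bound, but no finite amount of smoothness improves its polynomial factor $n^{-1/2}$. For $p=2$ and trees with one split, we show that the logarithm in the general bound is absent. To our knowledge, these are the first matching bounds for functional index models with a growing or unlimited number of terms.

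Section 2 describes the model and a boosting estimator, and Section 3 states the results. Section 4 applies them to Brownian and Matérn curves, and Section 5 lists open questions. All proofs are in the Appendices.

## 2 Methodology

Let $X$ be a square-integrable random element of a separable Hilbert space $\mathcal L$. We observe independent copies $(x_i,y_i)$, $i\le n$, of
$$Y=F(X)+\varsigma\xi,$$
where $\varsigma>0$ and $\xi\sim N(0,1)$ is independent of $X$. We write $\|F\|^2=EF(X)^2$.

### 2.1 Additive multi-index models

Fix a basis $\psi_1,\psi_2,\dots$ of $\mathcal L$ such that any finitely many scores $\langle X,\psi_j\rangle$ have a nonsingular covariance matrix. Centring the scores and applying the Gram–Schmidt procedure gives uncorrelated variables $Z=(Z_1,Z_2,\dots)$ with unit variance. Up to an additive constant, each index $\langle X,\beta\rangle$ equals $\theta\cdot Z$ for some $\theta\in\ell^2$, and its standard deviation is the Euclidean norm $|\theta|$.

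Fix $K\ge1$, $\alpha>0$ and $R\ge2K^\alpha$, and let
$$|\theta|_\alpha^2=\sum_j j^{2\alpha}\theta_j^2,\qquad \Theta_R=\{\theta:\ |\theta|\ge1/R,\ |\theta|_\alpha\le R\}.$$
The lower bound on $|\theta|$ is needed because trees are scale invariant. Without it, the bound on $|\theta|_\alpha$ would have no effect.

We consider two classes $\mathcal G$ of link functions $g:\mathbb R^K\to[-1,1]$.

- **Tree case.** Here $g(u)=\phi(1\{u_1>b_1\},\dots,1\{u_K>b_K\})$, with arbitrary thresholds and $\phi:\{0,1\}^K\to[-1,1]$. Since indices may be repeated, this covers all trees with at most $K$ splits and leaf values in $[-1,1]$. We set $r=1/2$ and $q=1/\alpha$.
- **Smooth case.** Here $\mathcal G$ is the unit Hölder ball of order $r>0$. All partial derivatives up to order $k=\lceil r\rceil-1$ are bounded by one, and those of order $k$ are $(r-k)$-Hölder with constant one. We set $q=\max\{K,1/\alpha\}$.

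In both cases, put
$$p=\max\{q/r,\ 1/\alpha\}.$$

Let $\mathcal D$ be the set of functions $g(AZ)$, where $g\in\mathcal G$ and the $K$ rows of $A$ belong to $\Theta_R$. Define
$$\mathcal F_T=\Big\{\sum_{t=1}^Ta_th_t:\ h_t\in\mathcal D,\ \sum_t|a_t|\le1\Big\},\qquad \mathcal R_n(T)=\inf_{\hat F}\sup_{F\in\mathcal F_T}E\|\hat F-F\|^2,$$
where $\mathcal F_\infty$ is the closure of $\bigcup_T\mathcal F_T$. Any other fixed bound on $\sum|a_t|$ reduces to this one by rescaling $Y$.

Throughout, $n$ is sufficiently large. Constants, including those in $\lesssim$ and $\asymp$, may depend on the fixed parameters but never on $n$ or $T$.

### 2.2 A boosting estimator

To simplify notation, suppose that $n$ additional curves are available. Splitting the sample instead changes only constants. Put
$$\varepsilon_n=n^{-1/(2+p)},\qquad \delta_n=\varepsilon_n^{1/\min(r,1)},\qquad s=\lceil\delta_n^{-1/\alpha}\rceil .$$
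Use the sample mean and covariance of the additional curves to centre and orthonormalize the first $s$ scores, in their given order. Call the resulting vector $\hat Z$. If this covariance is singular, set $\hat F=0$.

The base learners form the finite set $\hat{\mathcal D}$ of functions $\pm g(B\hat Z)$. Here $g$ ranges over the net $\mathcal G_{\varepsilon_n}$ of Lemma 1, and the rows of $B$ range over a minimal $\delta_n$-net of $\Theta_{4R}\cap\mathbb R^s$. For trees, $\mathcal G_{\varepsilon_n}$ is a grid of thresholds and leaf values. Starting from $\hat F_0=0$, compute
$$h_t\in\arg\max_{h\in\hat{\mathcal D}}\sum_{i=1}^n\{y_i-\hat F_{t-1}(x_i)\}h(x_i),\qquad \hat F_t=\frac{t-1}{t+1}\hat F_{t-1}+\frac2{t+1}h_t.\tag{2}$$

This is the method of Frank and Wolfe (1956). Like the Type A version of TFBoost, it optimizes all directions of a tree jointly. It differs in bounding the roughness of the directions, selecting trees by their inner product with the residuals, and rescaling the current fit.

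## 3 Results

Let
$$\gamma=\Big(\alpha+\frac12\Big)\Big(r-\frac q2\Big),\qquad T_n=\big\lfloor\sqrt n\,(\log n)^{-(\alpha+1/2)(r+q/2)}\big\rfloor,$$
and
$$\rho_n(T)=\frac1T\bigg\{\Big(\frac{T^2}n\Big)^{\frac{2r}{2r+q}}+\frac1{(\log eT)^{r-1}}\Big(\frac{T^2}n\Big)^{\frac{2\alpha}{2\alpha+1}}\bigg\},\tag{3}$$
where the second term is omitted if $r\le1$. Direct substitution gives $\rho_n(1)\asymp n^{-2/(2+p)}$ and $\rho_n(T_n)\asymp n^{-1/2}(\log n)^{-\gamma}$.

**Theorem 1.** *Suppose that $X$ is Gaussian. The following hold uniformly in $1\le T\le\infty$.*

*(a) If $p<2$, then $\mathcal R_n(T)\asymp\rho_n(\min\{T,T_n\})$. In particular, $\gamma>0$ and*
$$\mathcal R_n(\infty)\asymp n^{-1/2}(\log n)^{-\gamma}.$$

*(b) If $p>2$, then $\mathcal R_n(T)\asymp n^{-2/(2+p)}$.*

*(c) If $p=2$, then $n^{-1/2}\lesssim\mathcal R_n(T)\lesssim n^{-1/2}\log n$.*

For trees $p=2/\alpha$, and the rate does not depend on the fixed number of splits:
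$$\mathcal R_n(T)\asymp\begin{cases}n^{-\frac{\alpha}{\alpha+1}},&\alpha<1,\\[4pt] \min\Big\{T^{\frac{\alpha-1}{\alpha+1}}\,n^{-\frac{\alpha}{\alpha+1}},\ \ n^{-1/2}(\log n)^{-\frac{(\alpha-1)(2\alpha+1)}{4\alpha}}\Big\},&\alpha>1.\end{cases}$$

The power of the logarithm can be explained as follows. The set $\Theta_R$ contains polynomially many directions at mutual distance of order $(\log n)^{-\alpha}$. Waves in these directions become nearly orthogonal once their frequency exceeds a multiple of $(\log n)^{\alpha+1/2}$. Above this frequency, different terms of (1) carry separate information. Below it, all terms are close to one space of small dimension and can be estimated together. The same scale appears in Liu's (2026) rate for Lipschitz functionals.

The upper bounds do not require Gaussian curves or independent scores. The following conditions, for some constant $\kappa$, are enough.

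**Condition 1.** $E\exp(\theta\cdot Z)\le\exp(\kappa^2|\theta|^2/2)$ for all $\theta\in\ell^2$.

**Condition 2.** For $|\theta|=1$ and all $\theta',b,b'$,
$$P\big(1\{\theta\cdot Z>b\}\ne1\{\theta'\cdot Z>b'\}\big)\le\kappa\,(|\theta-\theta'|+|b-b'|).$$

**Theorem 2.** *Assume Condition 1 and, in the tree case, Condition 2. After any number $t\ge n$ of iterations of (2),*
$$\sup_{F\in\mathcal F_\infty}E\|\hat F_t-F\|^2\lesssim\begin{cases}n^{-1/2}(\log n)^{-\gamma},&p<2,\\ n^{-1/2}\log n,&p=2,\\ n^{-2/(2+p)},&p>2.\end{cases}$$
*If $p<2$ and $T\le T_n$, least squares over sums of $T$ elements of $\hat{\mathcal D}$, with $\sum|a_t|\le1$, has risk $O(\rho_n(T))$ on $\mathcal F_T$.*

The last result closes the gap in Theorem 1(c) for trees with one split. In this case $\mathcal F_\infty$ contains, up to scaling, the projection pursuit models whose links have summable total variations. We write $\mathcal N(\mathcal U,\varepsilon)$ for the $\varepsilon$-covering number of $\mathcal U$ in $\|\cdot\|$.

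**Theorem 3.** *In the tree case with $K=1$, $\alpha=1$ and Gaussian $X$, we have $\log\mathcal N(\mathcal F_\infty,\varepsilon)\lesssim\varepsilon^{-2}$, and $\mathcal R_n(T)\asymp n^{-1/2}$ uniformly in $1\le T\le\infty$.*

The estimator in Theorem 3 is least squares over a net of $\mathcal F_\infty$, and it uses the law of $X$.

## 4 Brownian and Matérn curves

Let the $\psi_j$ be the covariance eigenfunctions, with eigenvalues $\lambda_j\asymp j^{-a}$. Then $\theta_j=\sqrt{\lambda_j}\langle\beta,\psi_j\rangle$. Unit-norm directions, as used by Ju and Salibián-Barrera, therefore belong to some $\Theta_R$ with $\alpha=a/2$, provided that the index variances are bounded below. Brownian motion has $\alpha=1$, and a Matérn process of order $\nu$ on an interval has $\alpha=\nu+1/2$. Theorems 1 and 3 give the following rates.

| Gaussian curves | Terms | Fixed $T$ | $T=\infty$ |
|---|---|---|---|
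| Matérn, $\nu=1/3$ | trees, any fixed $K$ | $n^{-5/11}$ | $n^{-5/11}$ |
| Brownian | trees, $K=1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Matérn, $\nu=3/2$ | trees, any fixed $K$ | $n^{-2/3}$ | $n^{-1/2}(\log n)^{-5/8}$ |
| Brownian | smooth, $K=1$, $r=2$ | $n^{-2/3}$ | $n^{-1/2}(\log n)^{-9/4}$ |

In the third row, the risk is of order $T^{1/3}n^{-2/3}$ until $T$ reaches $\sqrt n(\log n)^{-15/8}$. Further trees do not change its order.

## 5 Conclusion and future work

With bounded total weight and regular directions, model (1) can be estimated at a polynomial rate however many terms it has. For Gaussian curves, we have found this rate whenever $p\neq2$, and for every $\alpha$ when the terms are trees with one split.

The remaining cases with $p=2$ are settled only within a factor $\log n$. Our estimators use $\alpha$, $R$ and $\mathcal G$, and we have not studied adaptation to them. The search in (2) is exhaustive, so we make no claim of computational efficiency. Finally, the theorems do not cover the original TFBoost update with shrinkage and early stopping. They provide a benchmark for its analysis.

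## References

Bachmayr, M., Cohen, A., DeVore, R. and Migliorati, G. (2017). Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients. *ESAIM: M2AN* 51, 341–363.

Barron, A., Cohen, A., Dahmen, W. and DeVore, R. (2008). Approximation and learning by greedy algorithms. *Ann. Statist.* 36, 64–94.

Carl, B., Kyrezi, I. and Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.* 60, 871–896.

Chen, D., Hall, P. and Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *Ann. Statist.* 39, 1720–1747.

Chen, R., Tian, S., Huang, D., Lin, Q. and Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

Duchi, J. and Wainwright, M. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

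Ferraty, F., Goia, A., Salinelli, E. and Vieu, P. (2013). Functional projection pursuit regression. *TEST* 22, 293–320.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3, 95–110.

Gao, F. (2001). Metric entropy of convex hulls. *Israel J. Math.* 123, 359–364.

Hall, P. and Horowitz, J. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* 35, 70–91.

Hoang, L. D., Wang, S. and Zech, J. (2026). Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.

Jiao, S. and McKeague, I. (2026). Neural network-based nonparametric functional regression under anchored tensor representation. arXiv:2612.04210.

Ju, X. and Salibián-Barrera, M. (2024). Tree-based boosting with functional data. *Comput. Statist.* 39. arXiv:2109.02989.

Ki, D. and Guntuboyina, A. (2026). What functions does XGBoost learn? arXiv:2601.05444.

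Klusowski, J. and Barron, A. (2017). Minimax lower bounds for ridge combinations including neural nets. arXiv:1702.02828.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. COLT*.

Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.* 6, 1745–1778.

Meister, A. (2016). Optimal classification and nonparametric regression for functional data. *Bernoulli* 22, 1729–1744.

Siegel, J. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24, 481–537.

Wainwright, M. (2019). *High-Dimensional Statistics*. Cambridge University Press.

Williams, C. and Seeger, M. (2001). Using the Nyström method to speed up kernel machines. *Adv. Neural Inf. Process. Syst.* 13.

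# APPENDICES

We use the following standard facts; see Wainwright (2019).

- The Gaussian width of a set $\mathcal U$ in a Hilbert space is $E\sup_{u\in\mathcal U}|\mathbb G(u)|$, where $\mathbb G$ is the isonormal process. It is unchanged by taking absolute convex hulls. It is at least $c\varepsilon\sqrt{\log\mathcal N(\mathcal U,\varepsilon)}$ (Sudakov), and at most $C\int_0^{\eta}\sqrt{\log2\mathcal N(\mathcal U,\varepsilon)}\,d\varepsilon$ with $\eta=\sup\|u\|$ (Dudley).
- A Hölder ball on a unit cube has sup-norm entropy $O(\varepsilon^{-K/r})$. The ellipsoid $\{|\theta|_\alpha\le R\}$ has Euclidean entropy $O(\varepsilon^{-1/\alpha})$.
- For a sub-Gaussian vector of dimension $s=o(n)$, the sample second moment matrix has expected operator-norm error $O(\sqrt{s/n})$. The error exceeds $1/4$ with probability at most $e^{-cn}$.

We write $H_l$ for the Hermite polynomials orthonormal under $N(0,1)$, and $H_k(z)=\prod_jH_{k_j}(z_j)$ for a multi-index $k$.

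## Appendix A: Upper bounds

Gaussian curves satisfy both conditions. To check Condition 2, we may assume $\delta=|\theta-\theta'|\le1/2$. Write $\theta'\cdot Z=a\,\theta\cdot Z+\delta'U$, where $U$ is standard normal and independent of $\theta\cdot Z$, $|a-1|\le\delta$ and $|\delta'|\le\delta$. Given $U$, the probability of disagreement is $|\Phi(b)-\Phi((b'-\delta'U)/a)|$. The condition follows because $\Phi'(x)$ and $x\Phi'(x)$ are bounded. Thus Theorem 2 implies the upper bounds in Theorem 1.

We now assume the conditions of Theorem 2. Call $A$ *admissible* if its rows belong to $\Theta_{8R}$, and let $|A|$ be its Frobenius norm. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. For a set $\mathcal E$ that may depend on the $x_i$, but not on the errors, put $w(\mathcal E)=E\sup_{e\in\mathcal E}|\langle\xi,e\rangle_n|$.

### A.1 Entropy and least squares

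**Lemma 1.** *For $0<\varepsilon\le1$ there is a set $\mathcal G_\varepsilon\subset\mathcal G$ with $\log|\mathcal G_\varepsilon|\lesssim\varepsilon^{-q/r}$ such that each $g\in\mathcal G$ has a $g'\in\mathcal G_\varepsilon$ satisfying*
$$\|(g-g')(AZ+y)\|\lesssim\varepsilon(1+|y|)^{2r}$$
*for all admissible $A$ and $y\in\mathbb R^K$. Moreover, for admissible $A,A'$,*
$$\|g(AZ+y)-g(A'Z+y')\|\lesssim(|A-A'|+|y-y'|)^{\min(r,1)}.$$
*Hence the functions $g(AZ)$ have entropy $O(\varepsilon^{-p})$.*

*Proof.* In the smooth case, cover the restrictions to the cube $k+[0,1)^K$, $k\in\mathbb Z^K$, with accuracy $\varepsilon(1+|k|)^{2r}$. One function suffices when this accuracy exceeds one. The total entropy is $O(\varepsilon^{-K/r}\sum_k(1+|k|)^{-2K})=O(\varepsilon^{-K/r})$. Choosing one element of $\mathcal G$ in each nonempty cell gives $|g-g'|(u)\lesssim\varepsilon(1+|u|)^{2r}$. The two bounds follow from Condition 1 and Hölder continuity.

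For trees, round the leaf values to multiples of $\varepsilon$, and the thresholds to $\varepsilon^2\mathbb Z\cap[-1/\varepsilon,1/\varepsilon]$. Both bounds follow from Condition 2, with Chebyshev's inequality for thresholds outside this range.

Combining $\mathcal G_\varepsilon$ with an $\varepsilon^{1/\min(r,1)}$-net of directions proves the last assertion. ∎

**Lemma 2.** *Let $F$ and all members of a class $\mathcal C$ be bounded by one. Let $\hat F\in\mathcal C$ minimize $\|y-G\|_n^2$ over $G\in\mathcal C$ to within $\tau$. Suppose that, at the design points, $\mathcal C\subset\bigcup_{S\in\mathcal S}(S+\mathcal E)$, where $\mathcal S$ consists of at most $e^D$ linear spaces of dimension at most $D$, and $D\ge1$. Then*
$$E\|\hat F-F\|^2\lesssim\inf_{G\in\mathcal C}\|G-F\|^2+\tau+D/n+w(\mathcal E).$$

*Proof.* We use the offset complexity of Liang et al. (2015). With suprema over $u\in\mathcal C-F$, let
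$$O_\lambda=E\sup_u\{\lambda\langle\xi,u\rangle_n-\|u\|_n^2\}.$$
Comparing the training errors of $\hat F$ and a fixed $G\in\mathcal C$ gives
$$E\|\hat F-F\|_n^2\le2\|G-F\|^2+2\tau+O_{4\varsigma}.$$
Let $P_n$ and $P_n'$ be the empirical measures of the design and of an independent copy. Write $P_n'-2P_n=\frac32(P_n'-P_n)-\frac12(P_n'+P_n)$. Symmetrization with random signs $\zeta_i$, contraction (using $|u|\le2$) and Jensen's inequality give
$$E\sup_u\{\|u\|^2-2\|u\|_n^2\}\le E\sup_u\{3\langle\zeta,u^2\rangle_n-\|u\|_n^2\}\le O_{12\sqrt{\pi/2}}.$$

It remains to bound $O_\lambda$. Condition on the design, and let $\hat w$ be the conditional version of $w(\mathcal E)$. By Sudakov's inequality, $\mathcal E$ has an empirical $\sqrt{\hat w}$-net $\mathcal E_0\subset\mathcal E$ with $\log|\mathcal E_0|\lesssim n\hat w$. Each $u$ can be written as $v+e-e_0$, where $v\in\operatorname{span}(S,e_0,F)$ and $\|e-e_0\|_n^2\le\hat w$. Then $\|u\|_n^2\ge\|v\|_n^2/2-\hat w$. If $\Pi$ is the empirical projection onto this span,
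$$\lambda\langle\xi,u\rangle_n-\|u\|_n^2\le\tfrac12\lambda^2\|\Pi\xi\|_n^2+2\lambda\sup_{e\in\mathcal E}|\langle\xi,e\rangle_n|+\hat w.$$
Each $n\|\Pi\xi\|_n^2$ is chi-squared with at most $D+2$ degrees of freedom. Their maximum over $S$ and $e_0$ has expectation $O(D+n\hat w)$. Thus $O_\lambda\lesssim D/n+w(\mathcal E)$. ∎

**Lemma 3.** *Let $\mathcal U$ be a finite, uniformly bounded class with $\log|\mathcal U|\lesssim n\varepsilon_n^2$. Let $\mathcal E$ consist of the residuals of its members after empirical projection onto a linear space $W$. Then*
$$w(\mathcal E)\lesssim\varepsilon_n^2+n^{-1/2}\int_0^\eta\sqrt{\log2\mathcal N(\mathcal U,\varepsilon)}\,d\varepsilon,\qquad\eta=E\max_{e\in\mathcal E}\|e\|_n.$$
*If $W=\{0\}$, one may take $\eta=\max_{u\in\mathcal U}\|u\|$.*

*Proof.* Bernstein's inequality and a union bound give a random $\Delta\ge0$, with $E\Delta\lesssim\varepsilon_n$, such that $\|u\|_n\le2\|u\|+\Delta$ for all members of $\mathcal U$ and their differences. Projection is a contraction, so for $\varepsilon\ge2\Delta$ the empirical $\varepsilon$-covering number of $\mathcal E$ is at most $\mathcal N(\mathcal U,\varepsilon/8)$.

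Apply Dudley's bound conditionally. Any interval of length $O(\Delta)$ contributes $O(\Delta\varepsilon_n)$, which accounts for the small scales and for the last assertion. The integral is concave in its upper limit, so Jensen's inequality completes the proof. ∎

### A.2 Low and high frequencies

Fix a real Schwartz function $\varphi$ on $\mathbb R^K$ whose Fourier transform equals one near zero and vanishes outside $[-1,1]^K$. For $\omega\ge1$, set
$$g^{\rm lo}(u)=\int g(u-y/\omega)\varphi(y)\,dy,\qquad g^{\rm hi}=g-g^{\rm lo}.$$
Both parts are uniformly bounded. Integrating the bounds of Lemma 1 against $|\varphi|$ shows that $\{g^{\rm lo}(AZ)\}$ and $\{g^{\rm hi}(AZ)\}$ have entropy $O(\varepsilon^{-p})$, uniformly in $\omega$. Also,
$$\|g^{\rm hi}(AZ)\|\lesssim\omega^{-r}.\tag{4}$$
For $r\le1$ this follows from Lemma 1. For $r>1$ it follows from Taylor's formula and the vanishing moments of $\varphi$. The same argument applied to $\nabla g$ gives, for $r>1$,
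$$\sup|\nabla g^{\rm hi}|\lesssim\omega^{1-r},\qquad \log\mathcal N(\{g^{\rm hi}(AZ)\},\varepsilon)\lesssim\varepsilon^{-q/r}+(\omega^{r-1}\varepsilon)^{-1/\alpha}.\tag{5}$$

The next lemma approximates all low-frequency parts in one space. Its constants do not depend on $s$.

**Lemma 4.** *Let $\alpha>1/2$, $m\ge1$ and $\omega=m^{\alpha+1/2}$. There are a space $V$ of functions on $\mathbb R^s$, with $\dim V\le e^{Cm}$, and a function $0\le\chi\le1$, with $E\chi(Z)^2\le2e^{-m}$, having the following property. Let $G:\mathbb R^K\to[-1,1]$ have Fourier support in $[-\omega,\omega]^K$, and let the rows of $A\in\mathbb R^{K\times s}$ satisfy $|\theta|_\alpha\le8R$. Then $f(z)=G(Az)$ satisfies $|f-v|\le\chi$ everywhere, for some $v\in V$ depending linearly on $f$.*

*Proof.* Expand $f=\sum_kf_kH_k$ with respect to the standard Gaussian measure, whatever the law of $Z$. Let $\tau_j=(j/m)^{2\alpha}$ and $\pi_k=\prod_j(1+\tau_j)^{k_j}$. We use the identity
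$$\sum_k\pi_kf_k^2=\sum_\nu\frac{\tau^\nu}{\nu!}\int(\partial^\nu f)^2\,dN(0,I)$$
of Bachmayr et al. (2017), which follows from $H_l'=\sqrt l\,H_{l-1}$ and the binomial theorem. Bernstein's inequality for band-limited functions gives $|\partial^\nu f|\le\prod_j(\omega a_j)^{\nu_j}$, where $a_j=\sum_i|A_{ij}|$. Hence
$$\sum_k\pi_kf_k^2\le\exp\Big(\omega^2\sum_j\tau_ja_j^2\Big)\le e^{Cm}.$$

Fix $\lambda\in(1/(2\alpha),1)$ and put $\varrho_j=(1+\tau_j)^{-\lambda}$. Then
$$\sum_j\varrho_j\le-\sum_j\log(1-\varrho_j)\le-m\int_0^\infty\log\{1-(1+x^{2\alpha})^{-\lambda}\}\,dx\le Cm.$$
Thus $\sum_k\pi_k^{-\lambda}\le e^{Cm}$. Mehler's formula, $\sum_l\varrho^lH_l(x)^2=(1-\varrho^2)^{-1/2}e^{\varrho x^2/(1+\varrho)}$, and the Cauchy–Schwarz inequality now give
$$\sum_{\pi_k>\Gamma}|f_kH_k(z)|\le e^{Cm}\,\Gamma^{-(1-\lambda)/2}\exp\Big(\frac12\sum_j\varrho_jz_j^2\Big).\tag{6}$$
In particular, the series converges to $f$ everywhere.

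Apply Condition 1 with $\theta_j=\sqrt{\varrho_j/(2\kappa^2)}\,U_j$ and integrate over independent standard normal $U_j$. This gives
$$E\exp\Big(\sum_j\frac{\varrho_jZ_j^2}{4\kappa^2}\Big)\le\prod_j(1-\varrho_j/2)^{-1/2}\le e^{Cm}.$$
So $\Omega=\{\sum_j\varrho_jz_j^2\le C'm\}$ has probability at least $1-e^{-m}$ for large $C'$. Choose $\Gamma=e^{C''m}$ so that (6) is at most $e^{-m}$ on $\Omega$. Take $V=\operatorname{span}\{1_\Omega H_k:\pi_k\le\Gamma\}$ and $\chi=e^{-m}1_\Omega+1_{\Omega^c}$. The dimension of $V$ is at most $\Gamma^\lambda\sum_k\pi_k^{-\lambda}$. ∎

### A.3 Proof of Theorem 2

**The base learners.** We have $s\lesssim\varepsilon_n^{-p}=n\varepsilon_n^2=o(n)$ and $\log|\hat{\mathcal D}|\lesssim n\varepsilon_n^2$. Write $\hat Z=MZ_{\le s}+z_0$, where $M$ is lower triangular. With probability at least $1-e^{-cn}$, both $M$ and $M^{-1}$ have operator norm at most two and $|z_0|\le1$. We condition on such additional curves. The other outcomes contribute at most $4e^{-cn}$ to the risk.

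Since $M^\top$ and its inverse are upper triangular, they change each tail norm $|\theta_{>j}|$ by at most a factor two. The same holds for $|\theta|_\alpha$, because
$$|\theta|_\alpha^2=\sum_{j\ge0}\{(j+1)^{2\alpha}-j^{2\alpha}\}|\theta_{>j}|^2.$$
As $\mathcal G$ is symmetric and translation invariant, every element of $\hat{\mathcal D}$ has the form $g(AZ)$ with admissible $A\in\mathbb R^{K\times s}$.

Conversely, let $g(AZ)\in\mathcal D$. Truncating $A$ to $s$ columns changes it by $O(\delta_n)$, and the rows of $A_{\le s}M^{-1}$ lie in $\Theta_{4R}$. Hence $|BM-A|\lesssim\delta_n$ for some $B$ in the net. Lemma 1, applied to $g(\cdot-Bz_0)$, places $g(AZ)$ within $O(\varepsilon_n)$ of $\hat{\mathcal D}$. The approximation term in Lemma 2 is therefore $O(\varepsilon_n^2)$ for both estimators.

Let $d_t$ be the excess of $\|y-\hat F_t\|_n^2$ over its minimum on $\operatorname{conv}\hat{\mathcal D}$. Convexity gives $d_t\le\frac{t-1}{t+1}d_{t-1}+\frac{16}{(t+1)^2}$, so $d_t\le16/(t+1)$ by induction. Thus Lemma 2 applies with $\tau=16/n$. Below, $\mathcal E$ is always a sum of absolute convex hulls of sets from Lemma 3.

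**Boosting with $p\ge2$.** Take $S=W=\{0\}$ and $\mathcal U=\hat{\mathcal D}$. Its entropy is $O(\min\{\varepsilon^{-p},\varepsilon_n^{-p}\})$. Lemma 3 gives $w\lesssim\varepsilon_n^2$ if $p>2$, and $w\lesssim n^{-1/2}\log n$ if $p=2$.

**Boosting with $p<2$.** Here $\alpha>1/2$ and $q<2r$. Use Lemma 4 with $m=c\log n$, where $c$ is so small that $\dim V\le n^{1/4}$, and take $S=V$. Split each base learner at frequency $\omega=m^{\alpha+1/2}$.

For the low-frequency parts, apply Lemma 3 with $W=V$. Then $\eta\lesssim E\|\chi\|_n\lesssim e^{-m/2}$, so $w\lesssim n^{-1/2-c'}$ for some $c'>0$.

For the high-frequency parts, take $W=\{0\}$ and use (4). The entropy is $O(\varepsilon^{-q/r})$ if $r\le1$, and is bounded by (5) otherwise. In both cases,
$$w\lesssim\varepsilon_n^2+n^{-1/2}\omega^{q/2-r}\lesssim n^{-1/2}(\log n)^{-\gamma}.$$
Lemma 2 gives the stated rate.

**Least squares with $p=q/r<2$.** Put $x=T^2/n$ and $\sigma=x^{r/(2r+q)}$, so that $\sigma^{-p}=\sigma^2/x$. Assign to each $h\in\hat{\mathcal D}$ a nearest point $h'$ of a minimal $\sigma$-net. Let $\mathcal S$ consist of the spans of $T$ net points. Then $D/n\lesssim T\sigma^{-p}/n=\sigma^2/T$. Lemma 3 applied to $\{h-h'\}$ gives
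$$w\lesssim\varepsilon_n^2+n^{-1/2}\sigma^{1-p/2}\lesssim\sigma^2/T\le\rho_n(T).$$

**Least squares with $q/r<p=1/\alpha<2$.** Here $r>1$. With the same $x$, put
$$m=\max\{1,c\log T\},\qquad\omega=m^{\alpha+1/2},\qquad\delta=(\omega^{2r-2}x)^{\alpha/(2\alpha+1)},$$
$$\sigma=\max\{x^{r/(2r+q)},\ \omega^{1-r}\delta\},\qquad Q=\sigma^2/x.$$
Then $\sigma^{-q/r}\le Q$ and $\delta^{-p}\le Q$, and
$$TQ/n=\sigma\sqrt{Q/n}=\sigma^2/T\asymp\rho_n(T).$$

Approximate each base learner $g(AZ)$ by $g'(A'Z)$, where $g'\in\mathcal G_\sigma$ and $A'$ belongs to a $\delta$-net of the admissible $K\times s$ matrices. There are $e^{O(Q)}$ such approximants. The difference is
$$(g-g')(A'Z)+\{g^{\rm hi}(AZ)-g^{\rm hi}(A'Z)\}+\{g^{\rm lo}(AZ)-g^{\rm lo}(A'Z)\}.$$
The first terms have norm $O(\sigma)$ and entropy $O(Q+\varepsilon^{-q/r})$. The second terms have norm $O(\omega^{1-r}\delta)$ and entropy bounded as in (5). For both classes, the integral in Lemma 3 is $O(\sigma\sqrt Q)$.

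The third term equals
$$\int_0^1\nabla g^{\rm lo}\big(\{A'+t(A-A')\}Z\big)\,dt\cdot(A-A')Z.$$
The components of $\nabla g^{\rm lo}$ are uniformly bounded and band-limited. Let $W=\operatorname{span}\{vZ_j:v\in V,\ j\le s\}$. By Lemma 4, the empirical distance from the third term to $W$ is at most
$$C\delta\,\big\|P_n(\chi^2Z_{\le s}Z_{\le s}^\top)\big\|_{\rm op}^{1/2}.$$
The vector $\chi Z_{\le s}$ is sub-Gaussian, so for small $c$ the operator norm has expectation $O((E\chi^4)^{1/2}+\sqrt{s/n})=O(e^{-m/2})$. The integral in Lemma 3 is therefore at most a multiple of
$$(\delta e^{-m/4})^{1-p/2}\lesssim\omega^{1-r}\delta^{1-p/2}\le\sigma\sqrt Q.$$

Finally, let $\mathcal S$ consist of the spans of $W$ and $T$ approximants. Then $D/n\lesssim TQ/n+T^{Cc}\varepsilon_n^2$. Since $\rho_n(T)\ge T^{(2-p)/(2+p)}(\log eT)^{1-r}\varepsilon_n^2$, all terms in Lemma 2 are $O(\rho_n(T))$ when $c$ is small. ∎

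## Appendix B: Lower bounds

From now on, the $Z_j$ are independent standard normal variables.

**Lemma 5.** *Suppose that $\mathcal D$ contains $N$ families of $J\ge2^{16}$ elements each. Let $\Pi$ be an orthogonal projection such that, for distinct $h,h'$ in one family and $\tilde h,\tilde h'$ in another,*
$$c\sigma\le\|\Pi(h-h')\|\le\|h-h'\|\le C\sigma,\qquad|\langle\Pi(h-h'),\Pi(\tilde h-\tilde h')\rangle|\le\frac{c^2\sigma^2}{2N}.\tag{7}$$
*Then $\mathcal R_n(N)\gtrsim\min\{\sigma^2/N,\ N\log J/n\}$.*

*Proof.* Draw one $h_i$ from each family, independently and uniformly, and let $F=(a/N)\sum_ih_i$ with $0<a\le1$. If two choices differ in $d$ families, (7) gives $\|F-F'\|^2\ge a^2c^2\sigma^2d/(2N^2)$. An open ball of radius $ac\sigma/(4\sqrt N)$ thus contains only choices that differ pairwise in fewer than $N/2$ families. Its prior mass is at most $2^NJ^{-N/2}\le J^{-N/4}$.

By independence of the $h_i$, the mutual information between $F$ and the sample satisfies
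$$I\le\frac n{2\varsigma^2}E\|F-EF\|^2\le\frac{na^2C^2\sigma^2}{2\varsigma^2N}.$$
Choose $a^2=\min\{1,c'N^2\log J/(n\sigma^2)\}$, with $c'$ so small that $I\le(N/16)\log J$. By Fano's inequality (Duchi and Wainwright, 2013), any estimator misses $F$ by at least the above radius with probability at least
$$1-\frac{I+\log2}{(N/4)\log J}\ge\frac12.\qquad∎$$

**Directions.** For small $\delta>0$, let $d=\lfloor\delta^{-1/\alpha}/3\rfloor$. Random sign vectors give $e^{cd}$ unit vectors in $\mathbb R^d$ with pairwise inner products in $[-1/2,1/2]$. Placing them on the coordinates $K+1,K+3,\dots$ gives a set $W_\delta$, and placing them on $K+2,K+4,\dots$ gives a set $W_\delta'$. Their elements satisfy $|\delta w|_\alpha\le1$.

Given $N$, let $\eta=c_1(\log eN)^{-\alpha}$, with $c_1$ so small that $W_\eta$ contains distinct $v_1,\dots,v_N$. With $\mathbf e_1$ the first coordinate vector, set
$$\vartheta_i=\sqrt{1-\eta^2}\,\mathbf e_1+\eta v_i,\qquad\theta_{i,w}=\sqrt{1-\delta^2}\,\vartheta_i+\delta w,\quad w\in W_\delta'.$$
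These are unit vectors in $\Theta_R$, and
$$\theta_{i,w}\cdot\theta_{j,w'}=(1-\delta^2)\,\vartheta_i\cdot\vartheta_j+\delta^2\,w\cdot w'.\tag{8}$$
This number lies in $[0,1-\eta^2/4]$ if $i\ne j$, and in $[1-3\delta^2/2,\,1-\delta^2/2]$ if $i=j$ and $w\ne w'$.

Let $\omega\ge\omega_N:=C_0(\log eN)^{\alpha+1/2}$. Then $\omega^2\eta^2=c_1^2C_0^2(\omega/\omega_N)^2\log eN$. Hence, for each fixed $c>0$,
$$N\omega^{2r}\exp(-c\,\omega^2\eta^2)\to0\quad\text{as }C_0\to\infty,\tag{9}$$
uniformly in $N$ and $\omega$. We take $C_0$ large and verify (7) for three constructions.

**(i) Sine links.** In the smooth case, let $\delta\le1/\omega$ and let $\Pi$ be the identity. Family $i$ consists of the functions $c\,\omega^{-r}\sin(\omega\theta_{i,w}\cdot Z)$. Two such functions have inner product $\Psi(\theta\cdot\theta')$, where
$$\Psi(x)=c^2\omega^{-2r}e^{-\omega^2}\sinh(\omega^2x),\qquad\Psi'(x)\asymp\omega^{2-2r}e^{-\omega^2(1-x)}\quad\text{on }[0,1].$$
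By (8) and the mean value theorem, distances within a family are of order $\sigma=\omega^{1-r}\delta$, and the cross products in (7) are $O(\sigma^2e^{-\omega^2\eta^2/4})$. By (9), condition (7) holds, with $\log J\asymp\delta^{-1/\alpha}$.

For the other two constructions, let $l_0=\lceil c_2\omega^2\rceil$ with $c_2$ small. Let $\Pi$ project onto Hermite products of total degree at least $l_0$ in the variables other than $Z_2,\dots,Z_K$. For unit vectors,
$$E\,H_l(\theta\cdot Z)H_{l'}(\theta'\cdot Z)=1\{l=l'\}(\theta\cdot\theta')^l.\tag{10}$$
The cross products below are therefore at most $4(1-\eta^2/4)^{l_0}$. By (9), the second part of (7) holds with $\sigma=\omega^{-r}$, and only the first part needs checking.

**(ii) Trees.** Take $\delta=1/\omega$ and the functions $\operatorname{sign}(\theta_{i,w}\cdot Z)$. Squared distances within a family are $O(1/\omega)$. The squared Hermite coefficients $g_l^2$ of the sign function are the Taylor coefficients of $(2/\pi)\arcsin$, so they are of order $l^{-3/2}$ for odd $l$. Hence
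$$\|\Pi(h-h')\|^2=2\sum_{l\ge l_0}g_l^2\{1-(\theta\cdot\theta')^l\}\gtrsim\sum_{l\ge\omega^2}g_l^2\gtrsim\omega^{-1}.$$
Here $\log J\asymp\omega^{1/\alpha}$.

**(iii) Varying links.** In the smooth case, fix a nonzero smooth $\phi$ with compact support in $(0,1)^K$. Put
$$U_z(u)=c\,\omega^{-r-1}\sum_{k\in\{0,\dots,\lfloor\omega\rfloor-1\}^K}z_k\,\phi(\omega u-k).$$
By the Varshamov–Gilbert lemma, we may choose $J$ sign vectors $z$, with $\log J\asymp\omega^K$, that differ pairwise in at least one eighth of their entries. For small $c$, the links $\partial_1U_z$ belong to $\mathcal G$. Family $i$ consists of these links evaluated at the standard normal vector $(\vartheta_i\cdot Z,Z_2,\dots,Z_K)$.

The bumps have disjoint supports, so $\|h-h'\|\asymp\omega^{-r}$. Since $H_l'=\sqrt l\,H_{l-1}$,
$$\|(I-\Pi)(h-h')\|\le\sqrt{l_0}\,\|U_z-U_{z'}\|\lesssim\sqrt{l_0}\,\omega^{-r-1}.$$
This is at most $\|h-h'\|/2$ if $c_2$ is small and $C_0$ is large, which proves (7).

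**Proof of the lower bounds in Theorem 1.** Let $N\le T_n$ and $x=N^2/n$. Then $\omega=C_0x^{-1/(2r+q)}$ is at least $\omega_N$. One of the constructions, with $\delta=1/\omega$, has $\sigma=\omega^{-r}$ and $\log J\asymp\omega^q$. Lemma 5 gives
$$\mathcal R_n(N)\gtrsim N^{-1}x^{2r/(2r+q)}.$$

If $r>1$, also use (i) with $\omega=\omega_N$ and $\delta=c(\omega^{2r-2}x)^{\alpha/(2\alpha+1)}$. Since $N\le T_n$, we have $\omega\delta=c(\omega^{2r+1/\alpha}x)^{\alpha/(2\alpha+1)}\le1$ for small $c$. Lemma 5 now gives
$$\mathcal R_n(N)\gtrsim N^{-1}(\log eN)^{1-r}x^{2\alpha/(2\alpha+1)}.$$

Thus $\mathcal R_n(N)\gtrsim\rho_n(N)$. As $\mathcal R_n(T)$ is nondecreasing in $T$, it suffices to take $N=\min\{T,T_n\}$ if $p<2$, and $N=1$ otherwise. ∎

## Appendix C: Proof of Theorem 3

Only the entropy bound needs proof. Given that bound, Lemma 2 applied to an $n^{-1/4}$-net, with $\mathcal E=\{0\}$, gives risk $O(n^{-1/2})$. The lower bound is in Theorem 1.

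We split each term into dyadic frequency bands. Coding every band at its worst-case cost would lose logarithmic factors. We instead assign each term to one band and show that its cost in other bands decreases geometrically. The assignment uses spans of sampled points, as in the Nyström method (Williams and Seeger, 2001).

### C.1 Frequency bands

It suffices to cover the absolute convex hull of the functions $h=1\{\theta\cdot Z>b\}$, where $|\theta|=1$ and $\sum_jj^2\theta_j^2\le R^4$. For $k\ge0$, these directions have a $2^{-k}$-net $\Lambda_k$ of unit vectors, supported on the first $O(2^k)$ coordinates, with $\log|\Lambda_k|\lesssim2^k$.

Independent sampling of terms (Maurey's argument) approximates any element of the hull to within $N^{-1/2}$ by $N^{-1}\sum_{t\le N}\pm h_t$. It is thus enough to encode any sum $\sum_{t\le N}\pm h_t$ with $O(N)$ bits and squared error $O(N)$.

By (10), we may identify $h$ isometrically with $\bigoplus_lc_l\theta^{\otimes l}$, where $c_l=\Phi'(b)H_{l-1}(b)/\sqrt l$ for $l\ge1$. Plackett's formula for the bivariate normal distribution gives, for $0\le\varrho<1$,
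$$\sum_l(1-\varrho^l)c_l^2=\int_\varrho^1\frac{e^{-b^2/(1+x)}}{2\pi\sqrt{1-x^2}}\,dx\lesssim e^{-b^2/2}\sqrt{1-\varrho}.$$
The Hermite recurrence gives $\sqrt{(l+1)(l+2)}\,c_{l+2}+lc_l=b\sqrt{l+1}\,c_{l+1}$. Taking $\varrho=1-4^{-j}$, we obtain, uniformly in $b$,
$$\sum_{l\ge4^j}c_l^2\lesssim2^{-j},\qquad\sum_{l\ge4^j}(c_{l+2}+c_l)^2\lesssim8^{-j}.\tag{11}$$

Let $h^{(j)}$ be the part of $h$ with degrees $4^j\le l<4^{j+1}$, which we call band $j$. The constant part of the sum needs $O(\log N)$ bits. By (11), all bands with $j>J:=\lfloor\log_2N\rfloor$ may be discarded.

We have $\|h^{(j)}\|\lesssim2^{-j/2}$ and $\|\theta^{\otimes l}-\vartheta^{\otimes l}\|\le\sqrt l\,|\theta-\vartheta|$. Discretizing directions and thresholds shows that $\mathcal U=\{h^{(j)}\}$ satisfies
$$\log\mathcal N(\mathcal U,x2^{-j/2})\lesssim2^j/x,\qquad0<x\le1.\tag{12}$$

Say that a vector has *cost* $x$ if it can be encoded with $O(x+\log N)$ bits and squared error $O(x)$. By Sudakov's inequality, every member of a known set of Gaussian width $O(x)$ has cost $x$. Dudley's bound then gives the following rule.

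(★) *Suppose that a known set satisfies (12) and its members have norm $O(y2^{-j/2})$, where $y\le1$. Then a signed sum of at most $M$ of its members has cost $M\sqrt y$.*

### C.2 Assigning terms to bands

For a finite set $S$ of unit vectors, let $o_l(\theta,S)\in[0,\infty]$ be the squared tangent of the angle between $\theta^{\otimes l}$ and $\operatorname{span}\{\vartheta^{\otimes l}:\vartheta\in S\}$.

Write each $\vartheta\in S$ as $t\theta+y$ with $y\perp\theta$. For a signed measure $\nu$ on $S$ and a fixed $L$, put $M_k=\int t^{L-k}y^{\otimes k}\,d\nu$ for $0\le k\le L$. Expanding the tensor power into orthogonal terms gives, for $l\le L$,
$$\Big\|\int t^{L-l}\vartheta^{\otimes l}\,d\nu-M_0\theta^{\otimes l}\Big\|^2=\sum_{k=1}^l\binom lk\|M_k\|^2.\tag{13}$$
For $l=L$, the infimum of (13) subject to $M_0=1$ is $o_L$. Since $\binom lk\le(l/L)^k\binom Lk$, it follows that
$$o_l\le(l/L)\,o_L.\tag{14}$$

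A *landmark of level $j$* is a point of $\Lambda_k$ for some $j\le k\le2j$, and its *price* is $2^k$. The price of a set of landmarks is the sum of their prices. Such a set $S$ *captures* a term with direction $\theta$ at level $j$ if $o_{4^j}(\theta,S)\le1$.

For $j=J,J-1,\dots,1$, let $I_j$ be a largest set of unassigned terms that is captured at level $j$ by a landmark set $S_j$ of price at most $|I_j|$. Empty sets are allowed. Let $I_0$ contain the remaining terms. Maximality has the following consequence, since otherwise we could add $S$ to $S_j$.

(★★) *A set $S$ of landmarks of level $j$ captures at most $\operatorname{price}(S)$ terms of $I_0\cup\dots\cup I_{j-1}$ at that level.*

All sets $S_j$ and sizes $|I_j|$ can be encoded with $O(N)$ bits. We claim that, given this information,
$$\sum_{t\in I_m}\pm h_t^{(j)}\quad\text{has cost}\quad|I_m|\,2^{-c|j-m|}.\tag{15}$$

This claim proves the theorem. The total number of bits is $O(N+\log^3N)$. The bands are orthogonal, so the Cauchy–Schwarz inequality bounds the total squared error by a multiple of
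$$\sum_j\Big(\sum_m|I_m|^{1/2}2^{-c|j-m|/2}\Big)^2\lesssim\sum_m|I_m|=N.$$

For bounded $|j-m|$, (15) follows from (★) with $y=1$. We now fix $m$, put $M=|I_m|\ge1$, and suppose that $i=|j-m|$ exceeds a large constant.

### C.3 Higher bands: $j=m+i$

Put $a=\lfloor i/6\rfloor$ and $l=4^{m+3a}$. Factor each term as $h^{(j)}=\theta^{\otimes l}\otimes v$, where $\|v\|\lesssim2^{-j/2}$. Choose $\vartheta\in\Lambda_{m+4a}$ nearest to $\theta$, so that $\|\theta^{\otimes l}-\vartheta^{\otimes l}\|\le2^{-a}$.

Let $\Sigma=\sum_{I_m}\pm\vartheta^{\otimes l}\otimes v$. By Maurey's argument, $\Sigma$ is within squared distance $O(M2^{-a})$ of the span of at most $\lfloor M2^{a-j}\rfloor$ of its summands. If this number is zero, the assertion follows from $\|\Sigma\|^2\lesssim M^22^{-j}$.

Let $S$ consist of the corresponding points $\vartheta$. They are landmarks of level $m+2a$, with total price at most $M2^{5a-i}\le M2^{-a}$. We include $S$ in the code. If $P$ projects onto $\operatorname{span}\{\vartheta^{\otimes l}:\vartheta\in S\}$, then
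$$\|\{(I-P)\otimes I\}\Sigma\|^2\lesssim M2^{-a}.$$
We may therefore subtract this vector from the sum in (15). This leaves
$$\sum_{I_m}\pm\big\{P\theta^{\otimes l}+(I-P)(\theta^{\otimes l}-\vartheta^{\otimes l})\big\}\otimes v.$$

Given $S$, these summands lie in a known set that satisfies (12), because $\log|\Lambda_{m+4a}|\lesssim2^j$. Their norms are $O(2^{-j/2})$. By (★★), all but $M2^{-a}$ terms have $o_{4^{m+2a}}(\theta,S)>1$. For those terms, (14) gives $o_l>4^a$, so $\|P\theta^{\otimes l}\|\le2^{-a}$ and the summand has norm $O(2^{-a}2^{-j/2})$. Applying (★) to the two groups gives cost $M2^{-a/2}$, as required.

### C.4 Lower bands: $j=m-i$

Let $L=4^m$, and fix a term of $I_m$. Since $S_m$ captures it, there is a signed measure $\nu$ on $S_m$ with $M_0=1$ and $\|M_k\|\le\binom Lk^{-1/2}$. We first show that one set of coefficients serves for many neighbouring degrees. If $l_1<4^{j+1}$, $0\le u\le2^j$ and $l=l_1-2u\ge1$, then
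$$\Big\|\int t^{L-l_1}\vartheta^{\otimes l}\,d\nu-\theta^{\otimes l}\Big\|\lesssim2^{-i}.\tag{16}$$

To see this, expand the integral as in (13). Since $t^2+|y|^2=1$, the tensor $M_k$ is replaced by
$$M_k'=\int t^{L-2u-k}(t^2+|y|^2)^u\,y^{\otimes k}\,d\nu=\sum_{a=0}^u\binom ua\operatorname{tr}^aM_{k+2a},$$
where $\operatorname{tr}$ contracts one pair of tensor factors. The vectors $y$ span a space of dimension $d\lesssim2^{2m}=L$, so each contraction increases the norm by at most a factor $\sqrt d$. As $k+2a\le L/2$, we have for $a\ge1$
$$\binom ua\le\Big(\frac{eu}a\Big)^a,\qquad\binom L{k+2a}\ge\binom Lk\Big(\frac L{4a}\Big)^{2a}2^{-k-2a}.$$
The $a$th summand thus has norm at most $2^{k/2}\binom Lk^{-1/2}\zeta^a$, where $\zeta=8eu\sqrt d/L\lesssim2^{-i}$. For large $i$, this gives $|M_0'-1|\le2\zeta$ and
$$\sum_{k\ge1}\binom lk\|M_k'\|^2\le4\sum_{k\ge1}(2l/L)^k\lesssim4^{-i},$$
which proves (16).

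Now divide the degrees in band $j$ into $O(2^{j+i/2})$ runs of the form $\{l_1,l_1-2,\dots,l_1-2u_1\}$, with $u_1\le2^{j-i/2}$. On each run, replace $c_{l_1-2u}$ by $(-1)^uc_{l_1}$. By (11) and telescoping, the total squared error is $O(2^{2j-i}8^{-j})=O(2^{-j-i})$. Together with (16), this puts $h^{(j)}$ within $O(2^{-(i+j)/2})$ of the space $V$ spanned by the vectors
$$\bigoplus_{u=0}^{u_1}(-1)^u\vartheta^{\otimes(l_1-2u)},$$
one for each run and each $\vartheta\in S_m$. This space is determined by the code. Since $|S_m|\le M2^{-m}$, its dimension is $O(D)$, where $D=M2^{-i/2}$.

By (★), the component of the sum orthogonal to $V$ has cost $M2^{-i/4}$. The component in $V$ lies in a known set of Gaussian width $O(M)$. Sudakov's inequality covers this set by $e^{O(D)}$ balls of radius $M/\sqrt D$. A volume argument in $V$ covers each of them by $(3M/D)^{O(D)}$ balls of radius $\sqrt D$. This component therefore has cost $iD\lesssim M2^{-i/4}$, which completes the proof of (15). ∎
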